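# Worst-Case Forgetting under Arbitrary Reordering of $T$ Linear Tasks Decays as $m^{-\Theta(1/T)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continual linear regression on $T$ jointly realizable, normalized tasks. Each task is learned once per pass, but the order may change between passes. For a fixed order, Jeong, Kong, Needell, Swartworth and Ward bound the forgetting after $m$ passes by $O(T^2/m)$ in every dimension. We prove that the worst case over all orders, tasks and dimensions lies between $\frac1{56}m^{-200/T}$ and $2m^{-1/(2T)}$. Forgetting therefore always vanishes at a polynomial rate, but the number of passes needed to guarantee small forgetting is exponential in $T$. The upper bound follows from a monotonicity formula that applies even if no task is repeated, provided the passes have comparable sums of row-space projections. In dimension $d$ the rate $1/m$ survives reordering, with best constant $T^{\Theta(d)}$ for large $T$ and $d$. In unrestricted dimension, three tasks and arbitrarily rare reversed passes already lower the exponent below $1$.

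## 1 Introduction

A model trained on one task after another can lose accuracy on the earlier tasks. This is called "catastrophic forgetting", and a basic question about it is how far the recurrence of tasks protects the learner.

For linear regression, the answer is encouraging when the tasks recur in an exact cycle. [Evr+22] showed that forgetting then tends to zero, and [Jeo+23] obtained the rate $1/m$ with no dependence on the dimension.

Recurring data need not arrive in an exact cycle, however. The same tasks may come back each week in a different order, or each week may bring new data that only resembles the old. The analysis of [Jeo+23] concerns the powers of a single matrix and covers neither situation. We ask whether its conclusion is due to recurrence or to exact periodicity. We find that recurrence alone gives a dimension-free polynomial rate, but only with exponent $\Theta(1/T)$.

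### 1.1 Problem Setup

A task is a pair $(X,y)$, where the rows of $X$ lie in $\mathbb R^d$. The learner fits each task it receives by the block Kaczmarz update
$$w\leftarrow w+X^+(y-Xw).$$
A **schedule** consists of $m\ge1$ **passes** of $T\ge2$ tasks each. We write $(X_{j,t},y_{j,t})$ for the $t$th task of pass $j$, and $x_j$ for the iterate after $j$ passes. As in [Evr+22; Jeo+23], the **forgetting** is
$$F=\frac1{mT}\sum_{j=1}^m\sum_{t=1}^T\|X_{j,t}x_m-y_{j,t}\|^2 .$$

Let $Q_{j,t}$ be the orthogonal projection onto the row space of $X_{j,t}$, and let $S_j=\sum_tQ_{j,t}$. We consider two classes of schedules.

- A schedule is **reordered** if every pass is a permutation of the same $T$ tasks. The permutations are arbitrary.
- A schedule is **$\Lambda$-balanced**, for $\Lambda\ge1$, if there is a matrix $S\succeq0$ with $S\preceq S_j\preceq\Lambda S$ for all $j$.

Reordered schedules are $1$-balanced. A balanced schedule need not contain any task twice. When each task is a single unit vector, balance says that the passes have comparable second-moment matrices.

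#### 1.1.1 Normalizations

We assume throughout that the tasks have a common solution, which we translate to the origin. We also assume $\|x_0\|\le1$ and $\|X_{j,t}\|\le1$. Each update is then the projection $I-Q_{j,t}$, and the loss of $w$ on the task is at most $\|Q_{j,t}w\|^2$. Equality holds when $X_{j,t}=Q_{j,t}$. We make this choice in all lower bounds, and specify a task by its solution subspace.

Let $F_d^*(T,m)$ be the supremum of $F$ over reordered schedules and initializations in dimension at most $d$. Let $F^*(T,m)=\sup_dF_d^*(T,m)$.

### 1.2 Observations

The norm of the iterate never increases. We may therefore delete the first passes of a schedule and start from the iterate they produce. In particular, $F^*(T,m)$ is nonincreasing in $m$.

A reordered schedule in a Hilbert space can be reproduced in finite dimension. Restrict to the span of the iterates, and replace each solution subspace by the span of the iterates that the task produced. The trajectory is unchanged, and distances to the subspaces can only grow. Complex spaces are allowed, since we may regard them as real spaces.

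Finally, most iterates of a reordered schedule have small loss. By (3) below, the average losses of $x_1,\dots,x_m$ sum to at most $T/2$. The difficulty is that forgetting concerns the current model, and the loss is not monotone in time.

### 1.3 Prior Work

**Bounds on forgetting.** For a fixed cyclic order, [Evr+22] proved upper bounds of order $T^{3/2}/\sqrt m$ and $Td/m$, and a lower bound of order $T/m$ for $m\ge T$. The closest work to ours is [Jeo+23], which proved $O(T^2/m)$ by locating the numerical range of a product of projections inside a sinusoidal spiral. [YD26] give fixed-order bounds for the classical Kaczmarz method in terms of rank and row correlations.

For independently sampled tasks, a dimension-free bound in expectation was obtained in [Evr+25] and has since been improved to $O(1/k)$ after $k$ steps [DD26; SK26]. Last-iterate bounds for arbitrary permutations are known for gradient methods with step sizes of order at most $1/T$ [LZ24]. A projection is a step of size one, so those bounds do not apply here.

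**Products of projections.** For cyclic products, polynomial rates appear in [BS16; BK20; RZ23]. [Sak95] proved strong convergence whenever every subspace recurs with bounded gaps. Without bounded gaps, strong convergence can fail for three subspaces [KM14; KP17]. Our lower bound borrows two devices from those constructions: moving a vector by many small projections, and interleaving odd and even links of a chain. To our knowledge, the dimension-free rate under arbitrary reordering had not been determined.

**Equations with rough coefficients.** Our results parallel the loss of regularity for differential equations with discontinuous coefficients. Examples are the Hölder exponent of [PS72] and the counterexample of [Fac17] for time-dependent forms. We use these only as analogies.

### 1.4 Results

Below, $c$ and $C$ are positive absolute constants. Our first result covers every balanced schedule, including schedules chosen adaptively.

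**Theorem 1.** *For a $\Lambda$-balanced schedule with $\operatorname{rank}S\le d$, the loss of $x_m$ on each task of the schedule, and hence the forgetting, is at most*
$$\min\left\{2m^{-1/(2T\sqrt\Lambda)},\ \frac{(C\Lambda T^2)^d}{m}\right\}.$$

The next theorem shows that the small exponent and the exponential constant are both necessary.

**Theorem 2.**

*(a) For all $T\ge2$ and $m\ge1$,*
$$\tfrac1{56}\,m^{-200/T}\le F^*(T,m)\le2\,m^{-1/(2T)}.$$

*(b) For $T\ge100$ and $d\ge4$,*
$$\tfrac1{28}\,(T/300)^{\lfloor d/2\rfloor-2}\le\sup_m\ mF_d^*(T,m)\le(CT^2)^d.$$

*(c) For $T\ge5$, $\Lambda\ge1$ and $m\ge1$, some $\Lambda$-balanced schedule has*
$$F\ge\frac{c}{\Lambda T}\,m^{-C/(T\sqrt\Lambda)}.$$

By (a), guaranteeing forgetting at most $\epsilon\le1/100$ under reordering takes $(1/\epsilon)^{\Theta(T)}$ passes, compared with $O(T^2/\epsilon)$ for a fixed order. By (b), the dimension dependence that [Jeo+23] removed returns in exponential form.

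With two tasks, every order is an alternation once immediate repetitions are deleted, so reordering does not affect the rate $1/m$. With three tasks, even a slight departure from periodicity does.

**Theorem 3.** *For all integers $T\ge3$ and $q\ge1$ there are $\eta,c_0>0$ with the following property. For every $m$, some reordered schedule of $m$ passes, in a dimension depending on $m$, has*
$$F\ge c_0\,m^{-1+\eta}.$$
*Every pass of this schedule has order $(1,\dots,T)$ or $(T,\dots,1)$, and any two reversed passes are separated by at least $q$ forward passes.*

We also obtain a consequence for the classical Kaczmarz method.

**Corollary 4.** *For large $T$, the best constant in the bound $F\le K(T)/m$ for reordered schedules of $T$ rank-one tasks satisfies $e^{cT}\le K(T)\le(CT^2)^T$.*

To prove Theorem 1 we replace the loss by its Moreau envelope, with a parameter that counts the passes still to come. Put $M=2\Lambda S$, $\alpha=1/(2T\sqrt\Lambda)$, and
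$$\Phi_n(x)=\min_v\big(\|x-v\|^2+n\langle v,Mv\rangle\big)=\langle x,\,nM(I+nM)^{-1}x\rangle .$$
The main step is the following monotonicity formula.

**Lemma 5.** *If a pass of a $\Lambda$-balanced schedule sends $x$ to $x_+$, then for all $n\ge1$,*
$$\Phi_n(x_+)\le\Big(1-\frac{\alpha}{n+1}\Big)\Phi_{n+1}(x).$$

For Theorem 2 we use the loops of projections that attain the spiral of [Jeo+23]. Such a loop rotates a plane while losing only an $O(1/T)$ fraction of the norm per radian. By changing the order we can switch these rotations on and off. This lets us hand the error along a chain of directions, each twice as fast as the previous one. A chain of length $\log_2m$ fills $m$ passes and retains a fraction $m^{-O(1/T)}$ of the error.

Theorem 3 needs a different mechanism, since three tasks cannot form a long loop. We reduce it to the growth of the coefficients of an explicit power series with a pole inside the unit disc.

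### 1.5 Notation for proof

In Sections 2 and 3 we restrict to the range of $S$, which is harmless because every $Q_{j,t}$ vanishes on $\ker S$. Thus $M$ is invertible. We write $\|x\|_M^2=\langle x,Mx\rangle$ and
$$s=\frac{\alpha}{1-\alpha}=\frac1{2T\sqrt\Lambda-1}.$$
Complex inner products are linear in the second argument.

## 2 Bounding the potential

We use only one property of a pass.

**Proposition 6.** *If a pass sends $x$ to $x_+$, then*
$$s^2\|x_+\|_M^2+\|x-x_+\|_{M^{-1}}^2\le\|x\|^2-\|x_+\|^2. \tag{1}$$

*Proof.* Suppose this is pass $j$, and write $Q_t=Q_{j,t}$. Let $u_0=x,u_1,\dots,u_T=x_+$ be the iterates, and let $r_t=u_{t-1}-u_t=Q_tu_{t-1}$. By the Pythagorean theorem, the right side of (1) equals $E=\sum_t\|r_t\|^2$.

For every $v$, Cauchy–Schwarz gives
$$\langle v,x-x_+\rangle^2=\Big(\sum_t\langle Q_tv,r_t\rangle\Big)^2\le E\langle v,S_jv\rangle\le\tfrac12E\|v\|_M^2 .$$
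Hence
$$\|x-x_+\|_{M^{-1}}^2\le E/2. \tag{2}$$
Since $Q_tu_t=0$, we also have $\|Q_tx_+\|^2\le\|u_T-u_t\|^2\le(T-t)E$. Summing over $t$,
$$\langle x_+,S_jx_+\rangle\le\tfrac12T(T-1)E. \tag{3}$$
So $s^2\|x_+\|_M^2\le s^2\Lambda T(T-1)E\le E/2$. Adding (2) proves (1). $\square$

*Proof of Lemma 5.* Fix $\sigma>0$, and put $h=1-sn\sigma$ and $D=1+n\sigma$. We claim that for all real $a,b$,
$$-\frac{h}{D+\sigma}a^2+\frac hDb^2+s^2\sigma b^2+\frac{(a-b)^2}{\sigma}\ge0. \tag{4}$$
The coefficient of $a^2$ is positive because $h\le1$. The minimum over $a$ of the sum of the first and last terms is $-hb^2/(D+sn\sigma^2)$. So the left side of (4) is at least
$$\left(\frac{h\,sn\sigma^2}{D(D+sn\sigma^2)}+s^2\sigma\right)b^2\ \ge\ s^2\sigma\left(1-\frac{n^2\sigma^2}{D^2}\right)b^2\ \ge\ 0,$$
where we used $h\ge-sn\sigma$. This proves (4).

The first two coefficients in (4) can be written as
$$-\frac h{D+\sigma}=\frac{((1+s)n+1)\sigma}{1+(n+1)\sigma}-1,\qquad \frac hD=1-\frac{(1+s)n\sigma}{1+n\sigma}.$$
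Apply (4) to the coordinates of $x$ and $x_+$ in an orthonormal eigenbasis of $M$, and sum. This gives
$$\frac{(1+s)n+1}{n+1}\Phi_{n+1}(x)-(1+s)\Phi_n(x_+)\ \ge\ \|x\|^2-\|x_+\|^2-s^2\|x_+\|_M^2-\|x-x_+\|_{M^{-1}}^2 .$$
The right side is nonnegative by (1). Divide by $1+s$ and use $s/(1+s)=\alpha$. $\square$

## 3 Application to forgetting bounds

For the bound that depends on $d$, we need to know that the potential decays at the full rate across a gap in the spectrum of $M$. The proof is in the supplementary material.

**Lemma 7.** *Let $1\le n<N$ be integers such that $M$ has no eigenvalue in $\big(1/N,\ 1/(s^2n)\big)$. If $N-n$ consecutive passes send $x$ to $x'$, then*
$$\frac{\Phi_n(x')}n\le C_0\frac{\Phi_N(x)}N,$$
*where $C_0\ge1$ is an absolute constant.*

*Proof of Theorem 1.* Let $Q=Q_{j,t}$ for any task. Since $Q\preceq M/2$, we have $\|Qx\|\le\|x-v\|+\|v\|_M/\sqrt2$ for all $v$. By Cauchy–Schwarz,
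$$\|Qx\|^2\le\tfrac32\Phi_1(x). \tag{5}$$
Iterating Lemma 5 and using $\Phi_{m+1}(x_0)\le1$,
$$\Phi_1(x_m)\le\prod_{k=2}^{m+1}\Big(1-\frac\alpha k\Big)\le\Big(\frac{m+2}2\Big)^{-\alpha}.$$
As $\alpha\le1/4$, we have $\frac32\cdot2^\alpha\le2$. This proves the first bound.

For the second, set $\psi(n)=\Phi_n(x_{m+1-n})/n$ for $1\le n\le m+1$. Lemma 5 gives
$$\psi(n)\le\frac{n+1}n\,\psi(n+1). \tag{6}$$
Call $n\in\{1,\dots,m\}$ *resonant* if $M$ has an eigenvalue in $\big(1/(n+1),\ 1/(s^2n)\big)$.

The integers made resonant by one eigenvalue, if there are any, form an interval $[a,b]$ with $b<(a+1)/s^2$. Over this interval the factors in (6) multiply to $(b+1)/a\le4/s^2\le16\Lambda T^2$.

The remaining integers form at most $d+1$ runs. If $n,\dots,N-1$ is such a run, the corresponding open intervals have union $\big(1/N,\ 1/(s^2n)\big)$. Lemma 7 then gives $\psi(n)\le C_0\psi(N)$. Altogether,
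$$\Phi_1(x_m)=\psi(1)\le C_0^{d+1}(16\Lambda T^2)^d\,\psi(m+1).$$
Since $\psi(m+1)\le1/m$, the second bound follows from (5). $\square$

Taking $\Lambda=1$ gives the upper bounds in Theorem 2. The upper bound in Corollary 4 follows too, because $T$ rank-one tasks have $\operatorname{rank}S\le T$.

Theorem 1 also gives a rate for the iterates themselves. Let $W$ be the product of $m$ reordered passes over closed subspaces $P_1,\dots,P_T$ of a Hilbert space, and let $Q_t$ project onto $P_t^\perp$. Then $W^*$ is a product of the same kind, so Section 1.2 and Theorem 1 give
$$\|WQ_t\|=\|Q_tW^*\|\le\sqrt2\,m^{-1/(4T)}.$$
Thus starting points in $P_1^\perp+\dots+P_T^\perp$ converge polynomially under any reordering. For a fixed order, polynomial convergence on this subspace is due to [BK20], and the optimal exponent to [RZ23].

## 4 Lower bounds from the spiral

We first record some estimates for the loops that trace the spiral of [Jeo+23].

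**Lemma 8.** *Let $\ell\ge4$ be an integer and $0<\theta\le\pi/4$. There are unit vectors $v_0,v_1,\dots,v_\ell=v_0$ in $\mathbb C^2$ such that projecting successively onto the lines $\mathbb Cv_t$ multiplies $v_0$ by a number $z$ with*
$$\arg z=\theta,\qquad1-|z|^2\le\pi^2\theta/\ell .$$
*If $\theta=\pi/4$, then also $\sum_{t=0}^{\ell}\operatorname{dist}(v_0,\mathbb Cv_t)^2\ge16\ell/81$.*

*Proof.* Let $\omega=e^{2\pi i/\ell}$ and $v_t=(\sqrt{1-p},\sqrt p\,\omega^{-t})$. Then $z=(1-p+p\omega)^\ell$. By continuity, choose $p\in(0,\frac12)$ with $\ell\arg(1-p+p\omega)=\theta$. Comparing this argument with its sine and tangent,
$$4p\le\ell p\sin\frac{2\pi}\ell\le\theta\le\frac{2\pi p}{1-p}.$$
Therefore
$$|z|^2=\big(1-4p(1-p)\sin^2(\pi/\ell)\big)^\ell\ge1-4\pi^2p/\ell\ge1-\pi^2\theta/\ell .$$
The squared distances are $4p(1-p)\sin^2(\pi t/\ell)$, and they sum to $2\ell p(1-p)$. When $\theta=\pi/4$ we have $p\ge1/9$, which gives the last claim. $\square$

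We now connect these loops into a chain.

**Lemma 9.** *Let $T\ge100$ and $\ell=\lfloor T/2\rfloor-1$. Let $J\ge1$ and $\lambda\ge2$ be integers, and suppose $\delta:=8(1+\lambda)/\ell\le1/2$. There is a reordered schedule in dimension at most $2J+2$, with at least $2\lambda^{J-1}$ passes, such that*
$$F\ge\tfrac1{14}(1-\delta)^{2J}.$$

*Proof.* **The tasks.** Let $V$ have orthonormal basis $e_0,\dots,e_J$. For $1\le j\le J$, identify the plane $E_j=\operatorname{span}(e_j,e_{j-1})$ with $\mathbb C$ by $e_j\mapsto1$ and $e_{j-1}\mapsto i$. Distinct planes whose indices have the same parity are orthogonal.

Adjoin $\lceil J/2\rceil$ further orthogonal planes, and let $E_j'$ be the $\lceil j/2\rceil$th of them. The total dimension is at most $2J+2$.

Put $N_j=\lambda^{j-1}$ and $\theta_j=\pi/(4N_j)$. Place the loop of Lemma 8 with angle $\theta_j$ in $E_j\oplus E_j'\cong\mathbb C^2$, so that $a\in\mathbb C\cong E_j$ corresponds to $av_0$. Call its multiplier $z_j$.

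For $0\le t\le\ell$, the $t$th *odd task* is the direct sum of the $t$th lines of the loops with odd $j$, together with those $e_k$ that lie in no odd plane. Define the *even tasks* in the same way. Both lists begin and end with $V$. This uses $2\ell+2$ tasks. If $T$ is odd, add a copy of $V$ at the end of every pass.

Running the odd list acts on $V$ by a map $A_1$, which multiplies each odd plane $E_j$ by $z_j$ and fixes the remaining basis vectors. Running it backwards acts by $A_1^*$. Define $A_2$ similarly from the even list. Both $A_1^*A_1$ and $A_2^*A_2$ are diagonal in the basis $(e_k)$.

**The schedule.** Start at $e_J$ and run stages $j=J,J-1,\dots,1$. For odd $j$, stage $j$ repeats the following two passes $N_j$ times:
$$(\text{odd list, even list}),\qquad(\text{even list backwards, odd list}).$$
For even $j$, exchange the roles of the two lists. Stage $J$ alone has $2\lambda^{J-1}$ passes.

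**The trajectory.** Take $j$ odd, the other case being symmetric. The two passes act by $A_1(A_2^*A_2)A_1$. This map preserves both $E_j$ and $\operatorname{span}(e_{j+1},\dots,e_J)$. On $E_j$ it equals
$$\operatorname{Rot}(\theta_j)\,D_j\operatorname{Rot}(\theta_j),$$
where $D_j$ is diagonal with entries $|z_jz_{j+1}|^2$ and $|z_jz_{j-1}|^2$, and $z_0=z_{J+1}=1$. By Lemma 8,
$$\|I-D_j\|\le\pi^2(1+\lambda)\theta_j/\ell .$$
All factors are contractions. So on $E_j$, the whole stage differs from rotation by $2N_j\theta_j=\pi/2$ by at most $\pi^3(1+\lambda)/(4\ell)\le\delta$ in norm. That rotation sends $e_j$ to $e_{j-1}$.

By induction, the iterate after stage $j$ lies in $\operatorname{span}(e_{j-1},\dots,e_J)$, and its $e_{j-1}$ coordinate is at least $(1-\delta)^{J-j+1}$. In particular, the component of the final iterate in $E_1$ has norm at least $(1-\delta)^J$.

Since $\theta_1=\pi/4$, Lemma 8 shows that the losses on the odd tasks sum to at least $\frac{16\ell}{81}(1-\delta)^{2J}$. Dividing by $T\le2\ell+3\le11\ell/4$ completes the proof. $\square$

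*Proof of the lower bounds in Theorem 2(a) and (b).* Suppose $T\ge100$, so that $\ell\ge0.48T\ge48$.

For (a), take $\lambda=2$ and $J=\lfloor\log_2m\rfloor+1$. The schedule has at least $2^J\ge m$ passes, and $4\delta=96/\ell\le200/T\le2$. Using $1-\delta\ge4^{-\delta}$ and monotonicity in $m$,
$$F^*(T,m)\ge\tfrac1{14}\,2^{-4\delta J}\ge\tfrac1{14}(2m)^{-4\delta}\ge\tfrac1{56}\,m^{-200/T}.$$

For (b), take $\lambda=\lfloor\ell/16\rfloor-1$ and $J=\lfloor d/2\rfloor-1$. Then $\lambda\ge2$, $\delta\le1/2$, and $\lambda/4\ge\ell/128\ge T/300$. If $m$ is the number of passes in Lemma 9, then
$$mF\ge\tfrac1{14}\cdot2\lambda^{J-1}4^{-J}=\tfrac1{28}(\lambda/4)^{J-1}.$$

It remains to prove (a) for $T<100$. Take two lines in $\mathbb R^2$ at an angle $\theta$ with $\sin^2\theta=1/(4m)$. Each pass consists of $\lfloor T/2\rfloor$ copies of the first line followed by copies of the second. Starting from a unit vector on the second line gives $F\ge\frac13\sin^2\theta\cos^{4m}\theta\ge1/(24m)$, which suffices. $\square$

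Part (c) uses a similar chain and is proved in the supplementary material.

*Proof of the lower bound in Corollary 4.* Take the example for Theorem 2(b) with $600$ tasks and $d=\lfloor T/600\rfloor$. Replace each task by an orthonormal basis of its row space, visited consecutively. Pad to $T$ rows by immediate repetitions of one row. The iterates after each pass are unchanged, and the sum of the losses does not decrease. Hence $K(T)\ge c\,2^{d/2}/T$. $\square$

## 5 Three projections

In this section we prove Theorem 3. Constants in $O(\cdot)$ may depend on $q$ only.

The first lemma describes a long periodic stretch when each coordinate is either very slow or very fast. The slow coordinates stay fixed and the fast ones reach equilibrium. Its proof is in the supplementary material.

**Lemma 10.** *Let $H_0,H,G$ be operators on a Hilbert space with*
$$I\preceq H_0\preceq(q+1)I,\qquad\|H-H_0\|=O(\varepsilon),\qquad0\preceq G\preceq\varepsilon I .$$
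*Let $\mathcal F$ be a closed $G$-invariant subspace, and let $N$ be a positive integer with $NG\succeq\varepsilon^{-1}I$ on $\mathcal F$ and $NG\preceq\varepsilon I$ on $\mathcal F^\perp$. Define $\Pi b$ as the unique element of $b+\mathcal F$ with $H_0\Pi b\perp\mathcal F$. Then, for small $\varepsilon$,*
$$\|(I-GH)^N-\Pi\|=O(\varepsilon).$$

We next show that alternating between two nearby choices of $H_0$ can be unstable. Let $\mathcal K$ be $L^2$ of the unit circle, with orthonormal basis $(\zeta^k)_{k\in\mathbb Z}$. Let $\mathcal F_j$ be the closed span of $\{\zeta^k:k\ge j\}$, and let $U$ be multiplication by the indicator of the lower half circle. Let $\Pi_j$ be the map $\Pi$ of Lemma 10 for $\mathcal F=\mathcal F_j$ and
$$H_0=qI+U\quad(j\text{ odd}),\qquad H_0=qI\quad(j\text{ even}).$$

**Lemma 11.** *There are $\rho>1$, $\varepsilon_0>0$, $c_1>0$ and a trigonometric polynomial $b_*$, all depending only on $q$, with the following property. If $\|\Psi_j-\Pi_j\|\le\varepsilon_0$ for $1\le j\le2n$, then*
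$$\|\Psi_{2n}\cdots\Psi_1b_*\|\ge c_1\rho^n .$$

*Proof.* **Growth of the unperturbed product.** Define $\gamma>0$ by $e^{2\pi\gamma}=1+1/q$, and let
$$\varphi(z)=\exp\Big(i\gamma\log\frac{1+z}{1-z}\Big).$$
Both $\varphi$ and $1/\varphi$ are bounded and analytic in the disc, so $\varphi\mathcal F_j=\mathcal F_j$. On the circle, multiplication by $|\varphi|^2$ is a constant multiple of $qI+U$. Hence, for odd $j$, the Fourier coefficients of $\varphi\,\Pi_jb$ with index at least $j$ vanish. For even $j$, the same is true of $\Pi_jb$.

Let $b_j=\Pi_j\cdots\Pi_1 1\in\mathcal F_0$. Its coefficients with index at most $j$ are not changed by later maps, so the $b_j$ define a formal power series $\beta$. We have $\beta(0)=1$, the other even coefficients of $\beta$ vanish, and the odd coefficients of $\varphi\beta$ vanish. That is,
$$\beta(z)+\beta(-z)=2,\qquad\varphi(z)\beta(z)=\varphi(-z)\beta(-z).$$
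Since $\varphi(-z)=1/\varphi(z)$, we obtain
$$\beta=\frac2{1+\varphi^2}.$$
This function has a pole at $z=\tanh(\pi/(4\gamma))<1$. Its coefficients therefore satisfy $\limsup_k|\beta_k|^{1/k}>1$.

**A spectral gap.** Let $Z$ be multiplication by $\zeta$, and put $R=Z^{-2}\Pi_2\Pi_1$. Since $\Pi_{j+2}=Z^2\Pi_jZ^{-2}$, we have $\Pi_{2n}\cdots\Pi_1=Z^{2n}R^n$. Thus $\|R^n1\|\ge\max_{k\le2n}|\beta_k|$, and the spectral radius of $R$ exceeds $1$.

The range of $R$ lies in $\mathcal F_0^\perp$, so $R$ has the same nonzero spectrum as its restriction to that subspace. For $b\in\mathcal F_0^\perp$, the vector $\Pi_2\Pi_1b-b$ is a multiple of $\zeta$. The restriction is therefore a rank-one perturbation of the isometry $Z^{-2}$. Its spectrum outside the closed unit disc is the zero set of an analytic function that tends to $1$ at infinity, and so is discrete.

Choose $\rho>1$, smaller than the spectral radius, such that the circle of radius $\rho$ misses the spectrum. The Riesz projections give an invariant splitting $\mathcal K=\mathcal K_+\dotplus\mathcal K_-$ with $\mathcal K_+\ne0$. For some $\tau>0$, these subspaces have equivalent norms $|\cdot|$ in which
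$$|Ru|\ge(\rho+\tau)|u|\quad(u\in\mathcal K_+),\qquad|Rv|\le(\rho-\tau)|v|\quad(v\in\mathcal K_-).$$
Put $|u+v|=\max(|u|,|v|)$.

**Perturbations.** Any operator within $\tau$ of $R$ in this norm preserves the cone $|v|\le|u|$ and multiplies $|u|$ there by at least $\rho$. If $\varepsilon_0$ is small, this applies to each operator $Z^{-2k}\Psi_{2k}\Psi_{2k-1}Z^{2k-2}$. The product of these operators is $Z^{-2n}\Psi_{2n}\cdots\Psi_1$. Finally, the cone has nonempty interior, so it contains a nonzero trigonometric polynomial $b_*$. $\square$

*Proof of Theorem 3.* Fix a small $\varepsilon$, depending only on $q$, such that $L=\varepsilon^{-2}$ is an integer. Given $m$, choose an even $J\ge2$ with $m\le L^J\le L^2m$. Define operators on $\mathcal K$ by
$$G\zeta^k=\varepsilon L^{\min(k,J)-J}\zeta^k,\qquad C_2=I-G^{1/2}UG^{1/2},\qquad C_3=I-G^{1/2}(I-U)G^{1/2}.$$
Both $C_2$ and $C_3$ are positive contractions.

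We work in $\mathcal K\oplus\mathcal K\oplus\mathcal K$. Task 1 is the first summand. Tasks 2 and 3 are the ranges of the isometries
$$V_2y=\big(C_2^{1/2}y,\ (I-C_2)^{1/2}y,\ 0\big),\qquad V_3y=\big(C_3^{1/2}y,\ 0,\ (I-C_3)^{1/2}y\big).$$
Any further tasks are copies of task 3. Note that $V_3^*V_2=C_3^{1/2}C_2^{1/2}$.

We use two blocks of passes. Each begins with task 1, so its effect depends only on the first component $x$ of the iterate.

- The *even block* consists of $q$ forward passes. It sends $x$ to $(C_3C_2)^qx$.
- The *odd block* consists of $q$ forward passes and then one reversed pass. It sends $x$ to $C_2(C_3C_2)^qx$.

Expand these products and use $\|G\|\le\varepsilon$. Each has the form $I-G^{1/2}HG^{1/2}$, with $H=qI+O(\varepsilon)$ for the even block and $H=qI+U+O(\varepsilon)$ for the odd block. In the variable $b=G^{1/2}x$, a block acts by $I-GH$.

Run stages $j=1,\dots,J$. Stage $j$ repeats the block with the parity of $j$ exactly $N_j=L^{J-j+1}$ times. We have $N_jG\succeq\varepsilon^{-1}I$ on $\mathcal F_j$ and $N_jG\preceq\varepsilon I$ on $\mathcal F_j^\perp$. By Lemma 10, the stage acts on $b$ by $\Pi_j+O(\varepsilon)$, uniformly in $j$ and $J$. For small $\varepsilon$, Lemma 11 therefore applies.

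Start from $(G^{-1/2}b_*,0,0)$. As $b_*$ is a fixed trigonometric polynomial, this vector has squared norm $O(L^J)=O(m)$. The first component $x$ of the final iterate $w$ satisfies
$$\langle x,Gx\rangle\ge c_1^2\rho^J\ge c_1^2m^\eta,\qquad\eta=\frac{\log\rho}{\log L}>0 .$$

The last pass is forward, so $w=V_3y$ and $x=C_3^{1/2}y$ for some $y$. The loss of $w$ on task 2 is
$$\|w\|^2-\langle x,C_2x\rangle=\langle y,(I-C_3)y\rangle+\langle x,(I-C_2)x\rangle\ \ge\ \langle x,(2I-C_2-C_3)x\rangle=\langle x,Gx\rangle .$$
After normalizing the initial vector, this gives $F\ge c_0m^{\eta-1}$, with $c_0$ depending only on $T$ and $q$.

The schedule has at least $N_1\ge m$ passes. Keep the last $m$ of them and pass to finite dimension as in Section 1.2. $\square$

## 6 Future Work

Theorem 2 determines the exponent only up to an absolute factor. Does $T$ times the optimal exponent converge, and what is the exponent for three tasks? The value of $\eta$ given by our proof is very small.

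Our lower bounds use schedules designed for a given stopping time, and they do not describe typical random orders. It would be interesting to characterize the infinite schedules that keep the rate $1/m$ uniformly over all tasks. Theorem 3 shows that no bound of this kind holds uniformly over the schedules that depart from a fixed cycle with a given small frequency.

# Supplementary Material

## A Proof of Lemma 7

Call an eigenvalue of $M$ *slow* if it is at most $1/N$, and *fast* if it is at least $1/(s^2n)$. Let $z_0=x,\dots,z_{N-n}=x'$ be the iterates after successive passes. Put
$$f_k=\|z_k^{\rm fast}\|^2,\qquad b_k=\|z_k^{\rm slow}\|_M,\qquad\delta_k=\|z_k^{\rm slow}-z_{k+1}^{\rm slow}\|_{M^{-1}} .$$
We have
$$\|z_k^{\rm slow}\|^2-\|z_{k+1}^{\rm slow}\|^2\le2b_k\delta_k\le2b_k^2+\tfrac12\delta_k^2 .$$
The left side of (1) is at least $f_{k+1}/n+\delta_k^2$. Therefore
$$\Big(1+\frac1n\Big)f_{k+1}+\frac12\delta_k^2\le f_k+2b_k^2. \tag{7}$$
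Also $b_{k+1}\le b_k+\delta_k/N$, so
$$b_{k+1}^2\le\Big(1+\frac1N\Big)b_k^2+\frac2N\delta_k^2 .$$
It follows that $Y_k=f_k+Nb_k^2/4$ satisfies $Y_{k+1}\le(1+9/N)Y_k$. Hence $b_k^2\le B:=4e^9Y_0/N$ for all $k\le N-n$.

Iterating (7) and using $(1+1/n)^{N-n}\ge N/n$ gives
$$f_{N-n}\le\frac nNf_0+2nB .$$
Thus
$$\Phi_n(x')\le f_{N-n}+nb_{N-n}^2\le\frac nN(1+12e^9)Y_0 .$$
Finally, $N\sigma/(1+N\sigma)$ is at least $1/2$ for fast $\sigma$ and at least $N\sigma/2$ for slow $\sigma$. So $Y_0\le2\Phi_N(x)$. $\square$

## B Proof of Theorem 2(c)

By part (a), we may assume that $\Lambda$ exceeds a large absolute constant. Put $\kappa=T\sqrt\Lambda$ and $h=\lfloor(T-3)/2\rfloor\ge T/6$. Let $J\ge1$ be minimal with $4^J\ge m$. Take orthonormal vectors $e_0,\dots,e_J,f_0,\dots,f_J,f$, and let $V=\operatorname{span}(e_0,\dots,e_J)$. Put $\varepsilon_i=2^{-i}/\sqrt{\Lambda h}$.

**The passes.** Every pass begins with the $2h+1$ tasks
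$$\operatorname{span}\{\cos(a_t\varepsilon_i)e_i+\sin(a_t\varepsilon_i)f_i:0\le i\le J\},\qquad a_t=\frac{\min(t,2h-t)}h,\quad0\le t\le2h .$$
Together they multiply $e_i$ by $\cos^{2h}(\varepsilon_i/h)\ge1-\varepsilon_i^2/h$. Next comes one variable task, followed by copies of $V$ to bring the total to $T$.

We run stages $j=J,\dots,1$. In stage $j$, put $b_j=4^{-j}/96$. The variable task is obtained from $V$ by replacing a unit vector $u\in\operatorname{span}(e_j,e_{j-1})$ with $\sqrt{1-b_j}\,u+\sqrt{b_j}\,f$, keeping $V\cap u^\perp$. Projecting onto this task and back onto $V$ acts by $I-b_juu^*$.

**Balance.** Let $S$ be the sum of the row-space projections of the fixed tasks. It is block diagonal with respect to the planes $\operatorname{span}(e_i,f_i)$ and the line through $f$.

In a plane, the projections onto two lines at an angle $\psi\le1$ sum to at least $(1-\cos\psi)I\succeq(\psi^2/3)I$. Pair task $t$ with task $t+\lceil h/2\rceil$ for $0\le t<\lceil h/2\rceil$. On the $i$th plane this gives
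$$S\succeq\frac{h\varepsilon_i^2}{24}I=\frac{4^{-i}}{24\Lambda}I. \tag{8}$$
Let $Q_0\preceq S$ be the projection onto $V^\perp$. By (8), the row-space projection of the variable task is at most
$$2Q_0+2b_juu^*\preceq(2+\Lambda/2)S .$$
So the schedule is $\Lambda$-balanced when $\Lambda\ge6$.

**The trajectory.** Start at $e_J$. In stage $j$, let $y$ be the unit direction of the iterate just before the variable task. Let $y^\perp$ be its image under the quarter turn taking $e_j$ to $e_{j-1}$. For $0\le\delta\le1/\kappa$, the choice $u=\delta y-\sqrt{1-\delta^2}\,y^\perp$ gives
$$(I-b_juu^*)y=(1-b_j\delta^2)\,y+b_j\delta\sqrt{1-\delta^2}\,y^\perp .$$
On this plane the fixed tasks act by $I+O(b_j/\kappa^2)$. So for $\delta=1/\kappa$ and large $\kappa$, a pass turns the iterate toward $e_{j-1}$ by $\Theta(b_j/\kappa)$ and multiplies its norm by $1-O(b_j/\kappa^2)$.

Repeat until the iterate would reach or pass $e_{j-1}$, and decrease $\delta$ in the last pass so that it lands exactly on that ray. The stage has $\Theta(\kappa/b_j)$ passes and multiplies the norm by $e^{-O(1/\kappa)}$. For large $\kappa$, stage $J$ has at least $4^J\ge m$ passes.

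The final iterate is $x=e^{-O(J/\kappa)}e_0$. Keep the last $m$ passes. By (8),
$$F\ge\frac{\langle x,Sx\rangle}T\ge\frac{e^{-O(J/\kappa)}}{24\Lambda T}\ge\frac c{\Lambda T}\,m^{-C/\kappa}.\qquad\square$$

## C Proof of Lemma 10

Let $B=I-G^{1/2}HG^{1/2}$. For small $\varepsilon$,
$$H+H^*-H^*GH\succeq I, \tag{9}$$
and the same holds with $H$ and $H^*$ exchanged. Hence
$$\|G^{1/2}x\|^2\le\|x\|^2-\|Bx\|^2,\qquad\text{and so}\qquad\sum_{k\ge0}\|G^{1/2}B^kx\|^2\le\|x\|^2 .$$
The same estimates hold for $B^*$.

We first need a Ritt estimate of the kind used in [BS16; Jeo+23]. Applying Cauchy–Schwarz to
$$(n+1)B^n(I-B)=\sum_{k=0}^nB^{n-k}G^{1/2}HG^{1/2}B^k$$
gives $\|B^n(I-B)\|\le\|H\|/(n+1)$. Thus, for unit $x$,
$$\|G^{1/2}B^nx\|^2\le\|B^nx\|^2-\|B^{n+1}x\|^2\le\frac{2\|H\|}{n+1},$$
and likewise for $B^*$. Splitting $B^N$ into two nearly equal powers yields $\|G^{1/2}B^NG^{1/2}\|=O(1/N)$.

Let $\|b\|=1$ and $b_k=(I-GH)^kb$.

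**The fast component.** We have $GHb_N=G^{1/2}B^NG^{1/2}Hb=O(1/N)$. Since $\|(G|_{\mathcal F})^{-1}\|\le N\varepsilon$, the component of $Hb_N$ in $\mathcal F$ is $O(\varepsilon)$.

**The slow component.** Put $y_k=G^{1/2}H\sum_{i<k}b_i$, so that $G^{1/2}y_k=b-b_k$. By (9),
$$\|y_{k+1}\|^2-\|y_k\|^2=2\operatorname{Re}\langle b-b_k,Hb_k\rangle+\|G^{1/2}Hb_k\|^2\le2\|H\|\|b_k\|-\|b_k\|^2 .$$
Summing gives $\sum_{k<N}\|b_k\|^2\le2\|H\|\sum_{k<N}\|b_k\|$. By Cauchy–Schwarz, $\sum_{k<N}\|b_k\|\le2\|H\|N$. Since $b-b_N=GH\sum_{k<N}b_k$, the component of $b_N-b$ in $\mathcal F^\perp$ is $O(\varepsilon)$.

**Conclusion.** The map $\Pi$ is an orthogonal projection for the inner product defined by $H_0$, so $\|\Pi\|\le\sqrt{q+1}$. Let $e=b_N-\Pi b$. The two estimates above show that the component of $e$ in $\mathcal F^\perp$ and the component of $He$ in $\mathcal F$ are both $O(\varepsilon)$. If $e'$ is the component of $e$ in $\mathcal F$, then (9) gives
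$$\tfrac12\|e'\|^2\le\operatorname{Re}\langle e',He'\rangle\le O(\varepsilon)\|e'\| .$$
Hence $\|e\|=O(\varepsilon)$. $\square$
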